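\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{mathtools}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\Ex}{\mathcal{E}}
\begin{document}
\title{A Characterization of Learnability for Set-to-Set Matching with Negative Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learnability of Set-to-Set Matching}
\institute{}
\maketitle

\begin{abstract}
A model for set-to-set matching is trained on matched pairs, and its negative examples are made by recombining those pairs.
Existing generalization bounds give sufficient conditions for this to succeed, but they do not say which model classes can be learned.
This paper answers that question for the task of selecting the correct set among $K$ candidates.
Under the convention that the empty query prefers no candidate, a class is agnostically learnable if and only if it cannot fit randomly shuffled pairs, and if and only if two combinatorial dimensions are finite.
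Such a class may have infinite VC dimension, and every learner that stays inside the class may fail on it.
One of the two dimensions, the pairing dimension $r$, controls the exponent of the learning rate: the worst-case excess error from $m$ pairs is $m^{-\Theta(1/r)}$.
\end{abstract}

\section{Introduction}
Set-to-set matching scores a query set against several candidate sets and selects the best one, with applications such as outfit recommendation and group re-identification~\cite{saito}.
Usually only matched pairs are observed, and negative pairs are produced by combining the two sides of different pairs.
Kimura~\cite{kimura} bounded the generalization gap of this procedure by the sum of two Rademacher complexities, one for positive and one for negative pairs.
Other work on contrastive learning treats many negatives and reused samples~\cite{lei,hieu,li}, again through sufficient conditions.
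Necessary conditions are known when the distribution of comparisons is arbitrary, and they are of VC type~\cite{agarwal,alon,arvanitakis}.

Recombined negatives are not arbitrary, however: their distribution is the product of the marginals of the positive distribution.
We show that this changes which classes are learnable, and we determine those classes.
\begin{itemize}
\item We give a learner whose excess error is controlled by the negative distribution alone (Theorem~\ref{thm:upper}). The main term measures how well the class fits shuffled pairs, and this term is unavoidable (Theorem~\ref{thm:lower}).
\item We prove that learnability is equivalent to the finiteness of a line dimension $d$ and a pairing dimension $r$. In that case $d^{O(1)}(K/\epsilon)^{O(r)}$ pairs suffice for excess error $\epsilon$ (Theorems~\ref{thm:dim} and~\ref{thm:main}).
\item We show that the exponent must grow linearly with $r$ (Theorem~\ref{thm:exponent}).
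\end{itemize}

The closest earlier result is due to Holzman, Moran and Shlimovich~\cite{holzman}.
They show that the VC dimension along axis-parallel lines characterizes uniform estimation for distributions that are suitably continuous with respect to the product of their marginals.
Our line dimension and the grid argument in Lemma~\ref{lem:cover} are adapted from that setting.
Matched pairs can be nearly singular with respect to the product, and the pairing dimension is the one further obstruction that this creates.

We borrow three other ideas.
Fitting permuted data has been used as a complexity measure in supervised learning~\cite{magdon}.
Our learner uses a hybrid argument, as in learning by refutation~\cite{vadhan,kothari}, and predicts from a difference of optimal values, as in~\cite{cesa}.
Lemma~\ref{lem:sparse} is a hypergraph container argument~\cite{balogh,saxton}, in the hard-core form of Campos and Samotij~\cite{campos}.

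\section{Preliminaries}
Queries $X$ and candidates $Y$ are finite sets of items from an infinite item space, and $\F$ is a nonempty class of real-valued scores $f(X,Y)$.
We fix the number of candidates $K\geq2$.
To avoid measurability questions, all distributions have countable support.
The letters $C,c$ denote positive absolute constants, which may change from line to line.

We adopt the following convention.
\begin{itemize}
\item[(N)] For every $f\in\F$, the score $f(\emptyset,Y)$ does not depend on $Y$.
\end{itemize}
A pair $(\emptyset,Y)$ then represents a candidate that matches no query.
Any class can be made to satisfy (N) by adding a dummy query.
We use (N) only in Lemma~\ref{lem:necessary}; see Remark~\ref{rem:N}.

\subsection{Set-to-set matching with negative sampling}
Positive pairs follow an unknown distribution $p^+$ with marginals $\mu$ and $\nu$.
Recombining two independent positive pairs gives a negative pair with distribution $p^-=\mu\otimes\nu$.
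We write $p^\pm(g)$ for the expectation of $g$ under $p^\pm$.

At test time, $(X,Y)\sim p^+$ is drawn together with $K-1$ independent distractors from $\nu$.
The candidate with the highest score is selected, and ties are broken uniformly at random.

\begin{definition}[Matching accuracy]
Let $\phi^\nu_f(X,Y)$ be the probability that $Y$ is selected for the query $X$ against $K-1$ distractors from $\nu$.
The accuracy of $f$ is $A(f;p^+)\coloneqq p^+(\phi^\nu_f)$.
\end{definition}

\begin{definition}[Learnability]
A learner maps $m$ independent positive pairs, possibly at random, to a score $\hat f$ that need not belong to $\F$.
The minimax excess error is
\begin{align}
\Ex_m\coloneqq\inf_{\hat f}\sup_{p^+}\Big(\sup_{f\in\F}A(f;p^+)-\E A(\hat f;p^+)\Big).
\end{align}
Let $m(\epsilon)$ be the least $m$ with $\Ex_m\leq\epsilon$.
The class $\F$ is learnable if $m(\epsilon)$ is finite for every $\epsilon>0$.
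\end{definition}

Put $a=\nu\{Y':f(X,Y')<f(X,Y)\}$ and $b=\nu\{Y':f(X,Y')\leq f(X,Y)\}$.
Breaking ties by independent uniform tags gives
\begin{align}
\phi^\nu_f(X,Y)=\int_0^1\big((1-s)a+sb\big)^{K-1}\,ds.
\end{align}
This formula and the symmetry of the $K$ candidates give four facts, for every $f$ and $X$.
\begin{itemize}
\item[(F1)] $\E_{Y\sim\nu}\,\phi^\nu_f(X,Y)=1/K$.
\item[(F2)] If $\phi^\nu_f(X,Y)>\phi^\nu_f(X,Y')$, then $f(X,Y)>f(X,Y')$.
\item[(F3)] Changing $(a,b)$ to $(a',b')$ changes $\phi$ by at most $\frac K2(|a-a'|+|b-b'|)$.
\item[(F4)] If a family of candidates of mass $0<h\leq1/2$ scores strictly above all other candidates, then the mean of $\phi^\nu_f(X,\cdot)$ on it is $\frac{1-(1-h)^K}{Kh}\geq\frac3{2K}$.
\end{itemize}

We also use standard facts about a family of VC dimension at most $d\geq1$~\cite{devroye,haussler}.
The expected uniform deviation of the empirical measure of $n$ samples is at most $C\sqrt{d/n}$.
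With probability at least $1-\eta$, a sample of size $C(d/\eta)\log(2/\eta)$ meets every member of mass greater than $\eta$ (the net theorem).
The symmetric differences of members have VC dimension at most $Cd$.

\section{Shuffle bound for set-to-set matching}
We measure a class by the accuracy it can reach after the pairing has been destroyed.

\begin{definition}[Shuffle complexity]
For lists $\mathbf X=(X_1,\dots,X_n)$ and $\mathbf Y=(Y_1,\dots,Y_n)$, with repetitions allowed, let $p_\pi$ be the empirical distribution of the pairs $(X_i,Y_{\pi(i)})$.
With $\pi$ a uniformly random permutation, put
\begin{align}
\hat\Sh(\mathbf X,\mathbf Y)\coloneqq\E_\pi\Big[\sup_{f\in\F}A(f;p_\pi)\Big]-\frac1K.
\end{align}
Let $\Sh_n(p^-)$ be its mean over independent $\mathbf X\sim\mu^n$ and $\mathbf Y\sim\nu^n$, and let $\Sh_n$ be its supremum over all lists of length $n$.
\end{definition}

These quantities are nonnegative by (F1).
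We also need the error of estimating $\phi$ for a single query.
With $\hat\nu$ the empirical distribution of $n$ draws from $\nu$, put
\begin{align}
\Delta_{\hat\nu}(X)\coloneqq\sup_{f\in\F,\,Y}\big|\phi^{\hat\nu}_f(X,Y)-\phi^\nu_f(X,Y)\big|,
\qquad
\beta_n(p^-)\coloneqq\E\,\Delta_{\hat\nu}(X),
\end{align}
where $X\sim\mu$ is independent of $\hat\nu$.

The learner receives $4n$ positive pairs and a threshold $\theta\in(0,1]$.
\begin{enumerate}
\item Keep $n$ pairs $Z^+_1,\dots,Z^+_n$. Recombine $2n$ other pairs into independent negatives $Z^-_1,\dots,Z^-_n$. Form $\hat\nu$ from the candidates of the last $n$ pairs.
\item For a list $T$ of pairs, define $\Psi(T)\coloneqq\max_{f\in\F}\sum_{Z\in T}\phi^{\hat\nu}_f(Z)$. The maximum exists because the sum takes finitely many values.
\item Draw $I,J$ independently and uniformly from $\{0,\dots,n-1\}$. Let $T$ consist of the first $I$ positives and the first $J$ negatives, and let $f_T$ attain $\Psi(T)$.
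\item For a test pair $Z$, put $g(Z)\coloneqq\Psi(T,Z)-\Psi(T)$, where $(T,Z)$ is $T$ with $Z$ appended. Let
\[
B\coloneqq\{Z:g(Z)>\phi^{\hat\nu}_{f_T}(Z)+\theta\}.
\]
Output $\hat f(Z)=2$ on $B$ and $\hat f(Z)=\arctan f_T(Z)$ elsewhere.
\end{enumerate}
Thus the learner fits a sample in which some negatives are deliberately treated as positives.
It then gives the top score to every pair on which refitting would help.
Such pairs may be common under $p^+$, but they are rare under $p^-$, so promoting them costs little.

\begin{theorem}[Shuffle bound for set-to-set matching]
\label{thm:upper}
For every $p^+$, the learner above satisfies
\begin{align}
\sup_{f\in\F}A(f;p^+)-\E A(\hat f;p^+)\leq\theta+\frac K\theta\big(\Sh_n(p^-)+5\beta_n(p^-)\big).
\end{align}
\end{theorem}
\begin{proof}
Write $\Sh=\Sh_n(p^-)$ and $\beta=\beta_n(p^-)$.
Let $\psi(i,j)$ be the expectation of $\Psi$ on the first $i$ positives and the first $j$ negatives.

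We first bound $\psi(0,j)$.
Put $\rho_j=\E\sup_f\sum_{l\leq j}(\phi^\nu_f(Z^-_l)-1/K)$.
The summands are independent and centered by (F1), so $\rho_j\leq\rho_n$ for $j\leq n$ by Jensen's inequality.
Let $\nu'$ be the empirical distribution of the candidates in $Z^-_1,\dots,Z^-_n$.
These candidates are exchangeable and independent of the queries.
Hence $\E\sup_f\frac1n\sum_l\phi^{\nu'}_f(Z^-_l)=1/K+\Sh$, and replacing $\nu'$ by $\nu$ costs at most $\beta$.
This gives $\rho_n\leq n(\Sh+\beta)$.
Replacing $\nu$ by $\hat\nu$, we obtain
\begin{align}
\psi(0,j)\leq j/K+n(\Sh+2\beta)\qquad(0\leq j\leq n).\label{eq:noise}
\end{align}

Next we bound $p^-(B)$.
The function $\Psi$ is subadditive under concatenation, and $f_T$ is a competitor in $\Psi(T,Z)$.
Therefore $\phi^{\hat\nu}_{f_T}\leq g\leq1$.
Averaging $g$ over $p^-$ amounts to appending a fresh negative, so the average over $J$ telescopes:
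\begin{align*}
\E\,p^-(g)=\frac{\E[\psi(I,n)-\psi(I,0)]}n\leq\frac{\psi(0,n)}n\leq\frac1K+\Sh+2\beta.
\end{align*}
By (F1), $\E\,p^-(\phi^{\hat\nu}_{f_T})\geq1/K-\beta$.
Markov's inequality for the nonnegative function $g-\phi^{\hat\nu}_{f_T}$ gives
\begin{align}
\E\,p^-(B)\leq(\Sh+3\beta)/\theta.\label{eq:B}
\end{align}

Now fix $f\in\F$.
Using $f$ as a competitor gives $\psi(n,j)\geq nA(f;p^+)+j/K-2n\beta$.
Telescoping over $I$ and applying \eqref{eq:noise},
\begin{align}
\E\,p^+(g)=\frac{\E[\psi(n,J)-\psi(0,J)]}n\geq A(f;p^+)-\Sh-4\beta.\label{eq:pos}
\end{align}

Finally, consider a test.
The query and some distractor form a pair in $B$ with probability at most $(K-1)p^-(B)$.
Outside this event, the correct candidate wins if its pair lies in $B$, and otherwise $\hat f$ selects as $f_T$ does.
Hence
\begin{align*}
A(\hat f;p^+)&\geq p^+\big(1_B+\phi^\nu_{f_T}1_{B^c}\big)-(K-1)p^-(B)\\
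&\geq p^+(g)-\theta-\E_{X\sim\mu}\Delta_{\hat\nu}(X)-(K-1)p^-(B).
\end{align*}
Take expectations and use \eqref{eq:B}, \eqref{eq:pos} and $\theta\leq1$.\qed
\end{proof}

\begin{remark}
The bound depends on $p^+$ only through its marginals.
It has no counterpart of the positive Rademacher term in~\cite{kimura}.
The learner needs one empirical maximization over $\F$ for training and one for each scored pair.
Its output need not be symmetric in $X$ and $Y$.
\end{remark}

\begin{theorem}[Converse shuffle bound]
\label{thm:lower}
For all $m$ and $n$, we have $\Ex_m\geq\Sh_n-m/n$.
\end{theorem}
\begin{proof}
Fix two lists and let $p^+=p_\pi$ for a uniformly random $\pi$.
Its candidate marginal $\nu$ does not depend on $\pi$.
Condition on the sampled indices, on the values of $\pi$ at them, and on the learner's randomness.
This fixes $\hat f$.
Suppose $s\leq m$ distinct indices were sampled.
For every other index $i$, the value $\pi(i)$ is uniform on $n-s$ positions.
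By (F1), the conditional mean of $\phi^\nu_{\hat f}(X_i,Y_{\pi(i)})$ is at most $n/(K(n-s))$.
Each sampled index contributes at most $1$, so $\E A(\hat f;p_\pi)\leq1/K+m/n$.
The expected excess error is therefore at least $\hat\Sh(\mathbf X,\mathbf Y)-m/n$.\qed
\end{proof}

\section{Dimension bound for set-to-set matching}
In this section, we identify the finite configurations that allow a class to fit shuffled pairs.

\begin{definition}[Line dimension]
The line dimension $d\in\{1,2,\dots,\infty\}$ is the least common upper bound on the VC dimensions of the following families.
\begin{itemize}
\item[(a)] For a fixed query $X$, the sets $\{Y:f(X,Y)>\tau\}$ with $f\in\F$, $\tau\in\mathbb R$.
\item[(b)] For fixed candidates $Y,Y'$, the sets $\{X:f(X,Y)>f(X,Y')\}$ with $f\in\F$.
\end{itemize}
\end{definition}

\begin{definition}[Pairing dimension]
The pairing dimension $r\geq1$ is the supremum of the $k$ for which there are $X_1,\dots,X_k$ and $Y_1,\dots,Y_k$ with the following property.
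For every permutation $\pi$, some $f\in\F$ satisfies
\begin{align}
f(X_i,Y_{\pi(i)})>f(X_i,Y_j)\qquad\text{for all $i$ and all $j\neq\pi(i)$}.
\end{align}
\end{definition}

Replacing $>$ by $\geq$ in (a) does not change the traces on finite sets.
Thus (F3) and the VC deviation bound give
\begin{align}
\beta_n(p^-)\leq CK\sqrt{d/n}.\label{eq:beta}
\end{align}

\begin{lemma}
\label{lem:necessary}
For every positive even $n\leq\max(d,r)$, we have $\Sh_n\geq1/(4K)$.
\end{lemma}
\begin{proof}
Suppose a family of type (a) shatters $Y_1,\dots,Y_n$.
Take $n/2$ copies of $X$ and $n/2$ copies of $\emptyset$ as queries.
Given $\pi$, choose $f$ so that $X$ ranks its partners strictly above the other candidates.
The mean accuracy is at least $3/(2K)$ on $X$ by (F4), and it is $1/K$ on $\emptyset$ by (N).

Suppose a family of type (b) shatters $X_1,\dots,X_n$.
Take $n/2$ copies each of $Y$ and $Y'$ as candidates.
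Given $\pi$, choose $f$ that strictly prefers $Y$ on exactly the queries paired with $Y$.
These queries have accuracy at least $3/(2K)$.
The others weakly prefer $Y'$ and have accuracy at least $1/K$.

If $n\leq r$, take $n$ queries and $n$ candidates from a configuration witnessing the pairing dimension.
By (F4), accuracy at least $3/(2K)$ is attainable for every $\pi$.\qed
\end{proof}

The converse needs two lemmas.
The first groups the scores into boundedly many parts whose members nearly agree on negative pairs.

\begin{lemma}
\label{lem:cover}
Let $d<\infty$ and $0<\zeta<1/2$.
For all $\mu,\nu$, the class $\F$ has a partition into at most $\exp((dK/\zeta)^C)$ parts such that $\E_{\mu\otimes\nu}|\phi^\nu_f-\phi^\nu_{f'}|\leq\zeta$ whenever $f,f'$ lie in the same part.
\end{lemma}
\begin{proof}
Consider a family of subsets of a product of $s\leq3$ probability spaces, with VC dimension at most $D\geq1$ on every axis-parallel line.
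A random grid is a product of independent samples from the factors.
We claim that there are side lengths, depending only on $s,D,\eta$ and bounded by $(2D/\eta)^C$, for which the grid meets every member of mass greater than $\eta$ with probability at least $1-\eta$.

For $s=1$ this is the net theorem.
For $s>1$, draw a grid $\Gamma'$ for the last $s-1$ factors with parameter $\eta^2/8$, and let $L$ be its number of points, counted with multiplicity.
Call a point $u$ of the first factor good if $\Gamma'$ meets every slice at $u$ of mass greater than $\eta/2$.
By induction and Markov's inequality, with probability at least $1-\eta/2$ the points that are not good have mass at most $\eta/4$.
A member of mass greater than $\eta$ has slices of mass greater than $\eta/2$ at a set of $u$ of mass greater than $\eta/2$.
Its slices therefore meet $\Gamma'$ at a set of $u$ of mass greater than $\eta/4$.
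So the member has mass greater than $\eta/(4L)$ on one of the $L$ lines through $\Gamma'$.
Apply the net theorem with parameter $\eta/(4L)$ to these lines, using one sample from the first factor.
A union bound proves the claim.

Now let $C_f=\{(X,Y,Y'):f(X,Y)>f(X,Y')\}$.
The sets $C_f\triangle C_{f'}$ have VC dimension at most $Cd$ on every line.
Apply the claim to them under $\mu\otimes\nu\otimes\nu$ with $\eta=\zeta/K$, and fix a successful grid $\Gamma$.
Partition $\F$ by the trace $C_f\cap\Gamma$, which gives at most $2^{|\Gamma|}$ parts.
Within a part, $C_f\triangle C_{f'}$ has mass at most $\eta$.
Hence the quantities $a$ and $b$ each differ by at most $\eta$ in mean, and (F3) finishes the proof.\qed
\end{proof}

Members of one part can still differ on a whole pairing, because a pairing occupies only a $1/n$ fraction of all pairs.
The second lemma controls this freedom.
Call the elements of $[n]\times[n]$ cells, and call a set of cells with distinct rows and distinct columns a matching.

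\begin{lemma}
\label{lem:sparse}
Let $k\geq2$ and $0<\epsilon<1/2$.
There is an integer $\ell$ with $4/\epsilon\leq\ell\leq\epsilon^{-Ck}$ such that the following holds for all $n\geq\ell$.
Color the cells with at most $2/\epsilon$ colors.
Declare some matchings of size $k$ to be forbidden, in such a way that every monochromatic $k\times k$ subgrid contains a forbidden matching.
Then $\ell$ independent uniform cells contain no forbidden matching with probability at most $(\epsilon/2)^\ell$.
\end{lemma}
\begin{proof}
Put
\begin{align*}
\alpha=\frac{\epsilon^2}{16},\quad
t=\Big\lceil\Big(\frac{16}{\alpha\epsilon}\Big)^k\Big\rceil,\quad
\eta=\frac{\alpha}{8t^2},\quad
p=\frac{2kt^2}{n^2},\quad
\ell=2\Big\lceil\frac{4kt^2}{\eta}\Big\rceil.
\end{align*}
Since $n\geq\ell$, we have $t\leq n$ and $p\leq1/2$.
Call a set of cells free if it contains no forbidden matching.

\emph{Step 1: large sets contain many forbidden matchings.}
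Let $G$ have at least $\alpha n^2$ cells, and draw a uniform $t\times t$ subgrid.
With probability at least $\alpha/2$, the density of $G$ in the subgrid is at least $\alpha/2$.
Some color class of $G$ then has density at least $\alpha\epsilon/4$ there.
By the K\H{o}v\'ari--S\'os--Tur\'an theorem~\cite{kst}, a subset of a $t\times t$ grid containing no $k\times k$ subgrid has density at most $2t^{-1/k}+k/t$, which is less than $\alpha\epsilon/4$.
Thus, with probability at least $\alpha/2$, the random subgrid contains a forbidden matching that lies in $G$.

\emph{Step 2: few cells can be added without loss.}
Let $R$ contain each cell independently with probability $p$, and put $W(S)=\Prob[S\cup R\text{ is free}]$.
This function is nonincreasing in $S$.
For free $S$,
\begin{align}
1\geq W(S)\geq(1-p)^{n^2}\geq e^{-4kt^2}.\label{eq:W}
\end{align}
For free $S$, define
\[
G(S)=\{v:W(S\cup\{v\})\geq(1-\eta)W(S)\}.
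\]
We claim that $|G(S)|<\alpha n^2$.

Let $R^*$ be $R$ conditioned on $S\cup R$ being free.
Call $U$ critical for $R^*$ if it is minimal under inclusion such that $S\cup R^*\cup U$ is not free.
Critical sets are nonempty and disjoint from $S\cup R^*$, and every forbidden matching contains one.

Fix $v\in G(S)$ and $j\geq0$.
Suppose $U\cup\{v\}$ is critical for an outcome $R_0$, where $|U|=j$ and $v\notin U$.
Put $R_1=R_0\cup U$.
By minimality $S\cup R_1$ is free, and so
\[
\Prob[R^*=R_0]\leq p^{-j}\,\Prob[R^*=R_1].
\]
The set $S\cup R_1\cup\{v\}$ contains a forbidden matching, and by minimality every such matching contains $U$.
Hence each $R_1$ arises from at most $k^j$ pairs $(R_0,U)$.
The outcomes $R_1$ for which $S\cup R_1\cup\{v\}$ is not free have total probability $1-W(S\cup\{v\})/W(S)\leq\eta$.
Therefore the expected number of critical sets of size $j+1$ containing $v$ is at most $\eta(k/p)^j$.

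Suppose that $|G(S)|\geq\alpha n^2$, and draw the subgrid of Step 1 independently of $R^*$.
With probability at least $\alpha/2$, it contains a critical matching that lies in $G(S)$.
A given matching of size $j+1$ lies in the subgrid with probability at most $(t/n)^{2j+2}$.
Summing over $v$ and $j$,
\begin{align*}
\frac\alpha2\leq\sum_{j\geq0}n^2\eta\Big(\frac kp\Big)^j\Big(\frac tn\Big)^{2j+2}=t^2\eta\sum_{j\geq0}2^{-j}=\frac\alpha4.
\end{align*}
This contradiction proves the claim.

\emph{Step 3: counting.}
Reveal the random cells $v_1,\dots,v_\ell$ in order, and put $S_i=\{v_1,\dots,v_i\}$.
Call step $i$ cheap if $S_{i-1}$ is free and $v_i\in G(S_{i-1})$.
Given the past, a step is cheap with probability at most $\alpha$.
If $S_\ell$ is free, each other step multiplies $W$ by less than $1-\eta$.
By \eqref{eq:W}, there are at most $4kt^2/\eta\leq\ell/2$ such steps.
A union bound over the positions of $\ell/2$ cheap steps gives
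$\Prob[S_\ell\text{ is free}]\leq2^\ell\alpha^{\ell/2}=(\epsilon/2)^\ell$.\qed
\end{proof}

\begin{theorem}[Dimension bound for set-to-set matching]
\label{thm:dim}
Let $d$ and $r$ be finite and $0<\epsilon<1/2$.
Then $\Sh_n\leq5\epsilon$ for all $n\geq(dK)^C\epsilon^{-Cr}$.
\end{theorem}
\begin{proof}
Fix lists $\mathbf X,\mathbf Y$, and let $\mu,\nu$ be their empirical distributions.
Write $\phi_f(i,j)=\phi^\nu_f(X_i,Y_j)$.
There are finitely many such arrays, so all suprema below are attained.
Let $k=r+1$, take $\ell$ from Lemma~\ref{lem:sparse}, and put $\zeta=\epsilon^3/(2\ell^2)$.
Let $\F_1,\dots,\F_M$ be the partition from Lemma~\ref{lem:cover}.
The assumption on $n$ ensures $n\geq\ell^2$ and $n\geq8\epsilon^{-2}\log M$.
Suppose that $\hat\Sh(\mathbf X,\mathbf Y)>5\epsilon$.

First we pass to one part.
The function $H_s(\pi)=\max_{f\in\F_s}\frac1n\sum_i\phi_f(i,\pi(i))$ changes by at most $2/n$ under a transposition.
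Revealing $\pi$ one value at a time, Azuma's bound gives $\E e^{\lambda(H_s-\E H_s)}\leq e^{2\lambda^2/n}$.
Hence
\[
\E\max_sH_s\leq\max_s\E H_s+\sqrt{8\log M/n},
\]
and some part has $\E H_s>1/K+4\epsilon$.
Fix $f_0$ in this part, and let $f_\pi$ attain $H_s(\pi)$.
Call row $i$ raised if $\phi_{f_\pi}-\phi_{f_0}>2\epsilon$ at $(i,\pi(i))$.
By (F1), the mean accuracy of $f_0$ is $1/K$, so the expected fraction of raised rows exceeds $2\epsilon$.
Consequently, with probability at least $\epsilon$, at least $\epsilon n$ rows are raised.

Next we define the forbidden matchings.
Call a matching $U$ liftable if, for some $f\in\F$, the difference $\phi_f-\phi_{f_0}$ exceeds $2\epsilon$ on $U$ and is at most $\epsilon$ on the other cells of the subgrid spanned by $U$.
Subsets of liftable matchings are liftable.
Forbid the matchings of size $k$ that are not liftable, and color each cell by $\lfloor\phi_{f_0}/\epsilon\rfloor$.
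In a monochromatic $k\times k$ subgrid, a score that lifts a matching of size $k$ makes each of its cells the strict maximum of its row, by (F2).
Since $k>r$, this cannot happen for all $k!$ matchings.
So the hypothesis of Lemma~\ref{lem:sparse} holds.

Finally we show that too many matchings are liftable.
Fix $\pi$ with at least $\epsilon n$ raised rows, and draw $i_1,\dots,i_\ell$ independently and uniformly.
All of them are raised with probability at least $\epsilon^\ell$.
Conditionally on this, for $u\neq w$ the cell $(i_u,\pi(i_w))$ is uniform on a set of at least $\epsilon^2n^2$ cells.
By Markov's inequality, $\phi_{f_\pi}-\phi_{f_0}>\epsilon$ on at most $\zeta n^2/\epsilon$ cells.
With conditional probability at least $1-\ell^2\zeta/\epsilon^3=1/2$, none of the cells $(i_u,\pi(i_w))$ with $u\neq w$ is among them.
In that case the $i_u$ are distinct and the cells $(i_u,\pi(i_u))$ form a liftable matching.

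Over the choice of $\pi$ and the rows, this happens with probability at least $\epsilon^{\ell+1}/2$.
Each ordered matching of size $\ell$ is produced with probability $n^{-\ell}(n-\ell)!/n!\leq2n^{-2\ell}$, because $n\geq\ell^2$.
Thus $\ell$ independent uniform cells form a liftable matching with probability at least $\epsilon^{\ell+1}/4>(\epsilon/2)^\ell$.
A liftable matching contains no forbidden one, which contradicts Lemma~\ref{lem:sparse}.\qed
\end{proof}

\section{Learnability of set-to-set matching}
We now combine the preceding bounds into the main result.
Let $n(\gamma)$ be the supremum of the $n$ with $\Sh_n>\gamma$, or $0$ if there is no such $n$.
This is the largest number of shuffled pairs that the class can fit with advantage more than $\gamma$.

\begin{theorem}[Characterization of learnability]
\label{thm:main}
For a class $\F$ satisfying \textup{(N)} and any $K\geq2$, the following are equivalent.
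\begin{enumerate}
\item[(i)] $\F$ is learnable.
\item[(ii)] $\Sh_n\to0$ as $n\to\infty$.
\item[(iii)] The line dimension $d$ and the pairing dimension $r$ are finite.
\end{enumerate}
In particular, learnability does not depend on $K$.
Moreover, for $0<\epsilon<1/2$,
\begin{align}
\epsilon\,n(2\epsilon)\leq m(\epsilon)&\leq C\Big(\frac K\epsilon\Big)^4\Big(n\Big(\frac{\epsilon^2}{8K}\Big)+1\Big),\label{eq:sandwich}\\
m(\epsilon)&\leq d^{\,C}\Big(\frac K\epsilon\Big)^{Cr}.\label{eq:rate}
\end{align}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:lower} gives the lower bound in \eqref{eq:sandwich}, and with it (i)$\Rightarrow$(ii).
Lemma~\ref{lem:necessary} gives (ii)$\Rightarrow$(iii).

Put $n_0=n(\epsilon^2/(8K))$.
If $n>n_0$ and $n\geq C(K/\epsilon)^4d$, then \eqref{eq:beta} shows that $\Sh_n(p^-)+5\beta_n(p^-)\leq\epsilon^2/(4K)$ for every $p^-$.
Theorem~\ref{thm:upper} with $\theta=\epsilon/2$ gives $\Ex_{4n}\leq\epsilon$.
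Hence
\begin{align}
m(\epsilon)\leq4(n_0+1)+C(K/\epsilon)^4d.\label{eq:both}
\end{align}
Lemma~\ref{lem:necessary} gives $d\leq n_0+1$, which proves the upper bound in \eqref{eq:sandwich}.
Bounding $n_0$ in \eqref{eq:both} by Theorem~\ref{thm:dim} proves \eqref{eq:rate} and (iii)$\Rightarrow$(i).\qed
\end{proof}

By \eqref{eq:rate}, every learnable class has $\Ex_m=O(m^{-c/r})$.
We show that the dimension really does belong in the exponent.
For a graph $G$ on the items, let $\F_G$ consist of the scores $f_M$, where $M$ ranges over the finite sets of vertex-disjoint edges of $G$.
Here $f_M(\{u\},\{v\})=1$ if $uv\in M$, and all other scores are $0$.
These scores are symmetric and satisfy (N).
Each set in the definition of $d$ is empty, a singleton or everything, so $d\leq2$.
If $k\geq2$ and $G$ contains no complete bipartite graph with $k$ vertices on each side, then the pairing dimension is less than $k$.

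\begin{theorem}[Optimal order of the exponent]
\label{thm:exponent}
For every $k\geq10$ there is a class with $d\leq2$ and $r<k$ such that, for every $K\geq2$ and all sufficiently large $m$, we have $\Ex_m\geq c\,m^{-6/k}$.
\end{theorem}
\begin{proof}
For an integer $q\geq2$, put $N=q^k$ and $\delta=q^{-3}$.
Take $N$ left vertices and $N^2$ right vertices, and give each left vertex $i$ an independent uniform set $\Gamma_i$ of $\delta N^2$ neighbors.
The expected number of complete $k\times k$ subgraphs is less than $N^{3k}\delta^{k^2}=1$, so we may fix a graph with none.
Let $G$ be the disjoint union of these graphs over $q$, and take $\F_G$.

Fix $q$ and $m\leq N/4$.
Choose $h(i)$ uniformly from $\Gamma_i$, independently for each $i$, and let $p^+$ be uniform on the pairs $(\{i\},\{h(i)\})$.
Let $M$ consist of the edges $ih(i)$ whose right vertex is chosen only once.
A given $i$ is omitted with probability at most $1/(\delta N)$.
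So the expected error of $f_M$ is at most $(q^3+K-1)/N$.

Now consider any learner.
Let $i$ be the index of the test query and $j$ the index of the first distractor, and put $o_{ij}=|\Gamma_i\cap\Gamma_j|/(\delta N^2)$.
Applying the Cauchy--Schwarz inequality to the right degrees gives $\E o_{ij}\geq\delta$.
Therefore $\E[o_{ij}^2\,1_{i\neq j}]\geq\delta^2-1/N$.
For fixed $i\neq j$, neither index occurs in training with probability at least $1/2$.
In that case $h(i)$ and $h(j)$ are independent of $\hat f$, and both lie in $\Gamma_i\cap\Gamma_j$ with probability $o_{ij}^2$.
They are then exchangeable, so $h(i)$ loses to $h(j)$ with probability $1/2$.
It follows that, for large $q$,
\begin{align*}
\Ex_m\geq\frac14\Big(\delta^2-\frac1N\Big)-\frac{q^3+K-1}N\geq\frac1{8q^6}.
\end{align*}
Taking $q=\lceil(4m)^{1/k}\rceil$ completes the proof.\qed
\end{proof}

\begin{remark}
Finite VC dimension is not necessary.
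For sets of at most $N$ items, consider all overlap scores $f(X,Y)=F(X\cap Y)$, where $F$ is an arbitrary function with values in $[-1,1]$.
A query distinguishes at most $2^N$ candidates, and two candidates distinguish at most $4^N$ queries.
Thus $r\leq2^N$ and $d\leq4^N$, and the class is learnable over an infinite item space.
Yet the comparisons $f(\{u\},\{u\})>f(\{u\},\emptyset)$ can be set independently for all items $u$.
At every sample size, the Rademacher complexity of positive pairs $(\{u\},\{u\})$ can be arbitrarily close to $1$, so the margin bound of~\cite{kimura} does not tend to zero uniformly over distributions.
\end{remark}

\begin{remark}
A successful learner may have to leave $\F$.
Let $G$ be an infinite disjoint union of stars with two leaves, so that $\F_G$ has $r=1$ and is learnable.
Pair each of $N$ centers with one of its leaves, chosen at random.
As $N\to\infty$, the best accuracy in $\F_G$ tends to $1$.
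A member of $\F_G$ chosen from the data marks the correct leaf of an unseen center with probability at most $1/2$, and otherwise that leaf wins with probability at most $1/K$.
Hence every learner with output in $\F_G$, including empirical risk minimization with any number of negatives, has worst-case excess error at least $1/4$ for every $m$.
\end{remark}

\begin{remark}
\label{rem:N}
Theorems~\ref{thm:upper}--\ref{thm:dim} and the bound \eqref{eq:rate} hold without (N).
The convention is needed only to show that the families of type (a) must have bounded VC dimension, and there it cannot be dropped.
The class of all scores $F(X)+F(Y)$ has $d=\infty$, but it is trivially learnable because each member has accuracy exactly $1/K$.
\end{remark}

\section{Conclusion and Discussion}
We have determined which classes of matching scores can be learned from recombined pairs.
The only obstruction is the ability to fit shuffled data.
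This ability comes either from shattering along a line or from realizing every pairing of arbitrarily long lists.
Overfitting that is confined to the positive pairs can be repaired by refitting at test time.
The following questions remain open.
\begin{itemize}
\item Sharp exponents. We determine the worst-case exponent only up to a constant factor. Both of our bounds rest on the Zarankiewicz problem, which suggests that the exact value is tied to it.
\item Classes without (N). If the candidate pool contains only matched sets, some arbitrary preferences among candidates are harmless, as in Remark~\ref{rem:N}. We do not characterize these cases.
\item Efficient learners. Our learner refits once for every scored pair. It would be useful to know when a few gradient steps can replace this maximization for a neural matching function.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{agarwal} Agarwal, S., Roth, D.: Learnability of bipartite ranking functions. In: COLT (2005)
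\bibitem{alon} Alon, N., Avdiukhin, D., Elboim, D., Fischer, O., Yaroslavtsev, G.: Optimal sample complexity of contrastive learning. In: ICLR (2024)
\bibitem{arvanitakis} Arvanitakis, D., Chatziafratis, V., Luo, Y., Makarychev, K.: Optimal VC dimension of contrastive learning with margin. arXiv:2609.38834 (2026)
\bibitem{balogh} Balogh, J., Morris, R., Samotij, W.: Independent sets in hypergraphs. J. Amer. Math. Soc. \textbf{28}, 669--709 (2015)
\bibitem{campos} Campos, M., Samotij, W.: Towards an optimal hypergraph container lemma. arXiv preprint (2024)
\bibitem{cesa} Cesa-Bianchi, N., Shamir, O.: Efficient online learning via randomized rounding. In: NIPS (2011)
\bibitem{devroye} Devroye, L., Lugosi, G.: Combinatorial Methods in Density Estimation. Springer (2001)
\bibitem{haussler} Haussler, D., Welzl, E.: $\epsilon$-nets and simplex range queries. Discrete Comput. Geom. \textbf{2}, 127--151 (1987)
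\bibitem{hieu} Hieu, N.M., Ledent, A.: Generalization analysis for supervised contrastive representation learning under non-IID settings. In: ICML (2025). arXiv:2505.04937
\bibitem{holzman} Holzman, R., Moran, S., Shlimovich, A.: Uniform laws of large numbers in product spaces. arXiv:2603.24493 (2026)
\bibitem{kimura} Kimura, M.: Generalization bounds for set-to-set matching with negative sampling. arXiv:2302.12991 (2023)
\bibitem{kothari} Kothari, P.K., Livni, R.: Improper learning by refuting. In: ITCS (2018)
\bibitem{kst} K\H{o}v\'ari, T., S\'os, V.T., Tur\'an, P.: On a problem of K. Zarankiewicz. Colloq. Math. \textbf{3}, 50--57 (1954)
\bibitem{lei} Lei, Y., Yang, T., Ying, Y., Zhou, D.X.: Generalization analysis for contrastive representation learning. In: ICML (2023)
\bibitem{li} Li, Y., Wei, X., Yang, T., Ying, Y.: Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116 (2026)
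\bibitem{magdon} Magdon-Ismail, M.: Permutation complexity bound on out-sample error. In: NIPS (2010)
\bibitem{saito} Saito, Y., Nakamura, T., Hachiya, H., Fukumizu, K.: Exchangeable deep neural networks for set-to-set matching and learning. In: ECCV (2020)
\bibitem{saxton} Saxton, D., Thomason, A.: Hypergraph containers. Invent. Math. \textbf{201}, 925--992 (2015)
\bibitem{vadhan} Vadhan, S.: On learning vs. refutation. In: COLT (2017)
\end{thebibliography}
\end{document}
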